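# NEAR-OPTIMALITY OF LEARNING AUTOMATA ROUTING IN LARGE LOSS NETWORKS, WITH SMALL ADJUSTMENT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calls in a loss network of arbitrary topology are routed by two-action reward–inaction automata, truncated to $[\eta,1-\eta]$. An automaton learns only whether a call that it handled succeeded. Arrivals are Poisson, and holding times are of phase type and independent of the route. Capacities and arrival rates are proportional to $N\to\infty$. The adjustment rate is at most $\kappa/N$, with $\kappa$ below an explicit constant, so learning may take place on the time scale of the calls. Blocked calls may overflow, under a trunk reservation that tends to infinity.

We show that, from any initial state, the system approaches the global minimum of an entropy function. The carried loads are then those of a network that can reroute all its calls at will, up to a fraction $\sqrt{2\eta H}$ of the offered load, where $H$ is the largest number of automata on a route. With one additional automaton at each source, the revenue is within the same margin of the best that any control can earn. A bound independent of the topology is given for a fixed network without overflow, as the adjustment rate goes to zero. An example shows that the restriction on the rate cannot be dropped.

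## I. INTRODUCTION

Kushner and Huang [1] analyzed the algorithm

$$y_{n+1}=\big[y_n+\varepsilon(1-y_n)J_{1n}-\varepsilon y_nJ_{2n}\big]\Big|_{y_\ell}^{y_u}, \tag{1.1}$$

a truncated form of a scheme proposed for telephone routing in [2]. Here $y_n$ is the probability of choosing the first of two trunk groups, and $J_{in}$ indicates that group $i$ was chosen and took the call. They proved that, for large $n$ and small $\varepsilon$, $y_n$ has Gauss–Markov fluctuations about the point where the two blocking probabilities are equal. They expected that a network with an automaton at each node could be treated similarly, by way of the stability of its averaged dynamics.

For one automaton, stability follows from monotonicity. In a network, the automata affect each other through shared links, and equilibria need not be unique [12]. The occupancy process also remembers a number of calls comparable to the size of a trunk group, so it cannot be averaged out unless $\varepsilon$ is very small. Finally, equal blocking probabilities are not the purpose of the scheme. The question is whether automata that see neither the state of the network nor its parameters will carry as much traffic as a central controller.

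We show that in large networks they very nearly do. Let the capacities and Poisson arrival rates be proportional to $N$, and let the total offered load be $N\rho$. Suppose that $N\varepsilon$ stays below the constant $\kappa_0$ of (2.2). Theorem 6 shows that the occupancies and routing probabilities together approach the global minimum of the function (2.3), in a time of order $1/(N\varepsilon)$. With truncation at $\eta$ and $1-\eta$, and at most $H$ automata on a route, this has two consequences.

1. The carried loads differ by at most $N\rho\sqrt{2\eta H}+o(N)$ from those obtained by unrestricted rerouting of calls in progress. If some routing can carry the whole load, the automata lose asymptotically at most the fraction $\sqrt{2\eta H}$ of it.
2. Suppose that each source has one more automaton, which may decline calls. At any load, the revenue is then within the same margin of the maximum over all controls.

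The ODE limits and equilibria of routing automata were studied in [3] and [4]. We know of no earlier proof that they are efficient in a general network. The adaptive or asymptotically optimal schemes of [9], [10] and [11] use link measurements or the occupancy state. Recent steady-state results for stochastic approximation, such as [14], assume a contractive mean and exogenous noise, and do not apply here.

Three tools come from the theory of networks with fixed routing: Kelly's convex program [5], the averaging principle of Hunt and Kurtz [7], and Zachary's Liapunov function [8]. Minimizing an entropy over both of its arguments is familiar from [15]. The main new step is inequality (5.4). Learning can increase the Liapunov function, but by less than the turnover of calls decreases it. We also find that overflow under trunk reservation can only help this decrease.

Our model differs from that of [1] in three respects. Time is continuous, the holding time cannot depend on the route, and overflow requires trunk reservation. (Alternate routing without reservation can be bistable [13].) We prove laws of large numbers and do not treat the fluctuations.

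Section II formulates the problem, and Section III treats the associated minimization. Sections IV to VI prove the limit theorem. Section VII concerns a fixed network with $\varepsilon\to0$, the regime of [1]. Section VIII shows that faster learning can cause oscillations.

## II. THE NETWORK PROBLEM

**The problem formulation.** There are $J$ links. Link $j$ has $\lfloor NC_j\rfloor$ circuits, with $C_j>0$. Let $m(t)\in\mathbb Z_+^J$ be the vector of free circuits. There are finitely many sources, and source $s$ produces a Poisson stream of calls at rate $N\Lambda_s>0$.

Routes are selected on a finite acyclic *decision graph*. At most two arcs leave each node. A node $k$ with two outgoing arcs holds an automaton, which chooses arc 1 with probability $y_k$ and arc 2 otherwise. Each arc $e$ has a circuit requirement $A_e\in\mathbb Z_+^J$ and a factor $\theta_e\in(0,1]$. Each source has an entry node, and every node can be reached from some entry.

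A *route* $r$ of source $s$, written $r\in s$, is a path from its entry to a terminal node. Routes of different sources are counted separately. Put $A_r=\sum_{e\in r}A_e$ and $\theta_r=\prod_{e\in r}\theta_e$, and let $A$ be the matrix with columns $A_r$. Let $P_r(y)$ be the probability that a call of $s$ selects $r$. Let $H\ge1$ be the largest number of automata on a route.

Any finite list of alternative routes can be arranged as a binary tree. Node-by-node forwarding with a hop limit, with automata shared by several sources, is also included. The physical network can have cycles.

A call that selects $r$ *succeeds* if $m\ge A_r$ and an independent coin of bias $\theta_r$ shows heads. It then holds the circuits $A_r$, and is called a *primary* call. Each automaton on $r$ makes the change

$$y_k\to y_k+\varepsilon(1-y_k)\quad\text{if it chose arc 1},\qquad y_k\to y_k-\varepsilon y_k\quad\text{if it chose arc 2},$$

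followed by truncation to $[\eta,1-\eta]$. Here $\eta\in(0,\tfrac12)$ is fixed. Let $B$ be the resulting cube of values of $y$.

If the call fails, no automaton changes. The call may then be placed, as an *overflow* call, on any route of its source with $A_r\neq0$. At least $R_N$ circuits must remain free afterwards on each link of that route. The overflow rule is otherwise any non-anticipative rule. In particular, all failed calls may be discarded.

**Holding times.** A *class* is a connected component of the decision graph, with its sources and routes. The calls of a class have a common phase-type holding time. All streams, holding times and coins are independent. We suppress the class in the following notation.

Number the phases $1,2,\dots$, and let $0$ stand for the outside of the network. Let $h_i>0$ be the mean time that a call spends in phase $i$, and put $h=\sum_i h_i$. Let $Q_{il}$, for $i,l\ge0$, be the mean number of its transitions from $i$ to $l$. Thus $\sum_lQ_{il}=\sum_lQ_{li}$. Since the transition graph is connected, there is a largest $\gamma>0$ such that

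$$\sum_{i,l\ge0}Q_{il}(b_i-b_l)^2\ge\gamma\sum_{i\ge1}h_i(b_i-b_0)^2\quad\text{for all real }b_0,b_1,\dots \tag{2.1}$$

Let $\Lambda$ be the sum of the $\Lambda_s$ in the class, and define

$$\kappa_0=\min_{\text{classes}}\ \frac{\gamma}{H\Lambda}. \tag{2.2}$$

For exponential holding times, $\gamma=2/h$. The condition $N\varepsilon<\kappa_0$ then says that $\varepsilon H$ times the offered load of each class is less than 2. It does not involve the links.

**Some definitions.** Put

$$\rho_s=h\Lambda_s,\qquad \rho=\sum_s\rho_s,\qquad \nu_r(y)=\Lambda_s\theta_rP_r(y),\qquad \lambda_r(y)=h\nu_r(y).$$

Let $Nx_{ri}$ be the number of primary calls on $r$ in phase $i$. Put $X_r=\sum_ix_{ri}$ and $X_{(s)}=\sum_{r\in s}X_r$. A hat denotes the same quantities for overflow calls. Calls on routes with $A_r=0$ affect nothing, and we suppose that none are present at time 0. The initial state is otherwise arbitrary.

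For a vector $u$ indexed by routes, let $u^{k,1}$ and $u^{k,2}$ be its sums over the routes that use arc 1 and arc 2 of automaton $k$. Define

$$g_k(u,y)=(1-y_k)u^{k,1}-y_ku^{k,2}.$$

Let $\bar g_k=0$ if $y_k$ is an endpoint of $[\eta,1-\eta]$ and $g_k$ points outward. Otherwise let $\bar g_k=g_k$.

Call $X\ge0$ *feasible* if $AX\le C$. For feasible $X$ and $y\in B$, define

$$F(X,y)=\rho+\sum_r\Big[X_r\log\frac{X_r}{\lambda_r(y)}-X_r\Big]. \tag{2.3}$$

Let $F^*$ be its minimum and $\mathcal E$ the set of minimizing pairs. Put $\varphi(y)=\min_XF(X,y)$. We write $D(a,b)=a\log(a/b)-a+b\ge0$.

**Two schemes.** In the *plain scheme*, all $\theta_r=1$ and all $A_r\ne0$. Call a vector of source loads *routable* if it equals $(X_{(s)})$ for some feasible $X$. Let $(\xi_s)$ minimize $\sum_sD(\xi_s,\rho_s)$ over the routable vectors. Then $0<\xi_s\le\rho_s$, and $\xi_s=\rho_s$ if the offered load is routable.

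The $N\xi_s$ are the asymptotic carried loads under *repacking*, where a call is accepted whenever room can be made by rerouting the others. Indeed, the stationary law under repacking is a product of Poisson laws conditioned on routability [6], and Stirling's formula shows that it concentrates at $N\xi$.

In the *gated scheme*, a call of source $s$ earns $w_s\in[0,1]$ per unit of time in progress. The entry of each source is a private automaton. One of its arcs leads into a graph of the plain type. The other ends at once, with $A_e=0$ and $\theta_e=e^{-\tau w_s}$, where $\tau>0$. A call that takes this arc is declined, and the gate is rewarded with probability $e^{-\tau w_s}$. The gate counts toward $H$. Define

$$\mathrm{Rev}(X)=\sum_sw_s\sum_{r\in s,\ A_r\ne0}X_r,\qquad L=\max\{\mathrm{Rev}(X):\ X\text{ feasible},\ X_{(s)}\le\rho_s\text{ for all }s\}.$$

At large times no control can earn at a rate above $N(L+o(1))$, even if it reroutes calls and knows the future. The reason is that the capacities must be respected, and that a source never has more calls in progress than it would with infinite capacity.

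## III. THE STATIC PROBLEM

Call $y\in B$ *critical* for a $C^1$ function $\psi$ if $\nabla\psi(y)\cdot(y'-y)\ge0$ for all $y'\in B$.

**Theorem 1.** *(a) For each $y\in B$, $F(\cdot,y)$ has a unique minimizer $X(y)$. A feasible $X$ is this minimizer if and only if there is a vector $p\ge0$ with*

$$X_r=\lambda_r(y)e^{-p\cdot A_r}\ \text{ for all }r,\qquad p\cdot(C-AX)=0. \tag{3.1}$$

*The function $X(\cdot)$ is continuous, $\varphi$ is $C^1$, and*

$$\frac{\partial\varphi}{\partial y_k}=-\frac{g_k(X(y),y)}{y_k(1-y_k)}. \tag{3.2}$$

*(b) For each $y\in B$,*

$$\varphi(y)-F^*\le\eta^{1-H}\max_{y'\in B}\nabla\varphi(y)\cdot(y-y'). \tag{3.3}$$

*In particular, every critical point of $\varphi$ is a global minimum.*

*(c) For each $s$, $X_{(s)}$ has the same value $X^*_{(s)}$ at all points of $\mathcal E$.*

**Proof.** (a) This is Kelly's program [5]. The function $F(\cdot,y)$ is strictly convex and has slope $-\infty$ at $X_r=0$. Its minimizer is therefore unique and positive, and (3.1) are the Kuhn–Tucker conditions. Continuity follows from uniqueness and the bound $X_r(y)\le\rho$. The envelope theorem gives (3.2).

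(b) Fix $y$ and its vector $p$. Put $W_s(y')=\sum_{r\in s}P_r(y')\theta_re^{-p\cdot A_r}$. For any feasible $X'$,

$$F(X',y')=\rho-p\cdot C-\sum_s\rho_sW_s(y')+\sum_rD\big(X'_r,\lambda_r(y')e^{-p\cdot A_r}\big)+p\cdot(C-AX'). \tag{3.4}$$

The last two terms are nonnegative, and they vanish at $(X(y),y)$. Hence

$$\varphi(y)-\varphi(y')\le\sum_s\rho_s[W_s(y')-W_s(y)],\qquad \nabla\varphi(y)=-\sum_s\rho_s\nabla W_s(y).$$

Give arc $e$ the weight $\theta_ee^{-p\cdot A_e}$. Then $W_s$ is the expected product of the weights along the selected route. It is affine in each $y_k$, with derivative $n_{sk}(y)\delta_k(y)$. Here $n_{sk}$ is the sum, over paths from the entry of $s$ to $k$, of probability times weight. The factor $\delta_k$ is the difference between the expected remaining products after choosing arc 1 and after choosing arc 2.

The factor $n_{sk}$ depends only on automata that precede $k$, and $\delta_k$ only on those that follow it. Change $y$ to $y'$ one coordinate at a time, predecessors first. This gives the performance difference formula of dynamic programming (cf. [16]):

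$$W_s(y')-W_s(y)=\sum_kn_{sk}(y')\,(y_k'-y_k)\,\delta_k(y). \tag{3.5}$$

Discard the negative terms and use $n_{sk}(y')\le\eta^{1-H}n_{sk}(y)$. Since $B$ is a cube, (3.3) follows.

(c) Let $(X,y)\in\mathcal E$. Then $y$ is critical. Since $\sum_s\rho_sn_{sk}(y)>0$, we have $(y'_k-y_k)\delta_k(y)\le0$ for all $k$ and all $y'\in B$. By (3.5),

$$W_s(y)=\max_{y'\in B}W_s(y')\quad\text{for each }s. \tag{3.6}$$

If $(X',y')$ is also in $\mathcal E$, then (3.4) and (3.6) force $X_r'=\lambda_r(y')e^{-p\cdot A_r}$ and $W_s(y')=W_s(y)$. Thus $X'_{(s)}=\rho_sW_s(y)=X_{(s)}$. Q.E.D.

The next theorem shows that a small value of $F$ means good performance.

**Theorem 2.** *Let $X$ be feasible, with $X_{(s)}\le\rho_s$ for all $s$. Suppose that $F(X,y)\le F^*+\delta\rho$ for some $y\in B$, and put $\Delta=\eta H+\delta$. In the plain scheme,*

$$\sum_s|X_{(s)}-\xi_s|\le\rho\sqrt{2\Delta}. \tag{3.7}$$

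*In the gated scheme,*

$$\mathrm{Rev}(X)\ge L-\rho\Big(\frac\Delta\tau+\frac\tau2\Big). \tag{3.8}$$

**Proof.** Take $(X^*,y^*)\in\mathcal E$, with its $p$ and $W_s$. Put $\ell_s=\min_{r\in s}(p\cdot A_r-\log\theta_r)\ge0$. A minimizing route can be given probability at least $(1-\eta)^H$. So (3.6) gives $W_s(y^*)\ge e^{-\ell_s}-\eta H$, and (3.4) yields

$$F(X,y)\le\Delta\rho+\sum_s\rho_s(1-e^{-\ell_s})-p\cdot C. \tag{3.9}$$

By the log-sum inequality,

$$F(X,y)\ge\sum_sD(X_{(s)},\rho_s)-\sum_rX_r\log\theta_r. \tag{3.10}$$

We also use the elementary inequality

$$D(a,b)\ge b(1-e^{-t})-ta\quad\text{for all real }t. \tag{3.11}$$

*Plain scheme.* Since $\xi$ is routable, $p\cdot C\ge\sum_s\xi_s\ell_s$. Now (3.9)–(3.11) give

$$\sum_sD(X_{(s)},\rho_s)\le\Delta\rho+\sum_sD(\xi_s,\rho_s).$$

Optimality of $\xi$ over the convex set of routable vectors gives $\sum_s(X_{(s)}-\xi_s)\log(\xi_s/\rho_s)\ge0$. Subtracting, we get $\sum_sD(X_{(s)},\xi_s)\le\Delta\rho$. For $a,b\le\rho_s$ we have $(a-b)^2\le2\rho_sD(a,b)$. The Schwarz inequality now gives (3.7).

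*Gated scheme.* Let $z$ attain $L$, with no load on the declining routes. Since $\ell_s\le\tau w_s$, and $\ell_s\le p\cdot A_r$ on the other routes of $s$,

$$\rho_s(1-e^{-\ell_s})\le\rho_s\ell_s\le\sum_{r\in s}z_r\,p\cdot A_r+(\rho_s-z_{(s)})\tau w_s.$$

Thus the right side of (3.9) is at most $\Delta\rho+\tau(\sum_sw_s\rho_s-L)$. By (3.11) with $t=\tau w_s$, the right side of (3.10) is at least $\tau(\sum_sw_s\rho_s-\mathrm{Rev}(X))-\rho\tau^2/2$. This proves (3.8). Q.E.D.

## IV. WEAK CONVERGENCE TO THE MEAN EQUATIONS

The vector $m(t)$ moves $N$ times faster than $x(t)$. Following [7], we regard it as a point of the compact countable space $E=(\mathbb Z_+\cup\{\infty\})^J$.

**Definition.** Let $\kappa\ge0$. A *solution of the mean equations* is a bounded Lipschitz path $(x,\hat x,y)$, with $x,\hat x\ge0$, $A(X+\hat X)\le C$ and $y\in B$. It comes with measurable functions $\hat u_r(t)\in[0,\Lambda_s]$ and probabilities $\pi_t$ on $E$. Put

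$$a_r=\pi_t\{m\ge A_r\},\quad u_r=\nu_r(y)a_r,\quad \zeta_{r0}=u_r,\quad \zeta_{ri}=x_{ri}/h_i,\quad d_r=\sum_{i\ge1}Q_{i0}\zeta_{ri}.$$

Define $\hat\zeta$ and $\hat d$ in the same way from $\hat u$ and $\hat x$. The following are required for almost all $t$.

(M1) $\dot x_{ri}=\sum_{l\ge0}(Q_{li}\zeta_{rl}-Q_{il}\zeta_{ri})$ for $i\geq1$, and likewise for $\hat x$. In particular, $\dot X_r=u_r-d_r$.

(M2) $\dot y_k=\kappa\,\bar g_k(u,y)$.

(M3) $\pi_t$ is invariant for the chain on $E$ that jumps from $m$ to $m-A_r$ at rate $\nu_r(y)I\{m\ge A_r\}$, and to $m+A_r$ at rate $d_r+\hat d_r$.

(M4) If $\pi_t\{m_j<\infty\}>0$, then $(A(X+\hat X))_j=C_j$.

We will not need uniqueness of $\pi_t$ or of the solution.

**Theorem 3.** *Let $N\varepsilon_N\to\kappa<\infty$, $R_N\to\infty$ and $t_N\to\infty$. The processes $(x,\hat x,y)(t_N+\cdot)$, together with the measures $dt\,\delta_{m(t_N+t)}$, are tight. Every weak limit is almost surely a solution of the mean equations on $(-\infty,\infty)$, with limit measure $dt\,\pi_t$. For $t_N=0$, the same holds on $[0,\infty)$.*

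**Proof.** The argument is that of [7]. The number of calls on a route with $A_r\ne0$ is $O(N)$. On a route with $A_r=0$, it is dominated by the content of an infinite-server queue, which is Poisson with mean at most $N\rho_s$. So, on bounded intervals and with probability tending to one, events occur at rate $O(N)$. Each changes $(x,\hat x,y)$ by $O(1/N)$. The processes are therefore tight, with bounded Lipschitz limits.

The measures are tight because $E$ is compact. The overflow intensities divided by $N$ lie in $[0,\Lambda_s]$, and so have weak limits $\hat u_r$. Pass to a convergent subsequence and use the Skorokhod representation.

Consider $x$, $\hat x$, and the sum of the untruncated increments of $y$. Each differs from its compensator by a martingale with quadratic variation $O(1/N)$. The function $I\{m\ge A_r\}$ is continuous on $E$, so the compensators converge. This gives (M1). Truncation is the two-sided Skorokhod reflection map, which is continuous, and this gives (M2).

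Let $\psi(m)=I\{m\ge v\}$, with $v\in\mathbb Z_+^J$. Once $R_N\ge\max_jv_j$, the admission of an overflow call does not change $\psi(m)$. Let $G_t$ be the generator in (M3), with the current rates. Then

$$N^{-1}\psi(m(t))-\int^tG_{t'}\psi(m(t'))\,dt'$$

is a martingale with quadratic variation $O(1/N)$. In the limit, $\pi_t(G_t\psi)=0$ for almost all $t$. The sets $\{m\ge v\}$ form a countable class that determines finite signed measures on $E$. Thus (M3) holds.

Finally, if link $j$ is not full in the limit on a compact time interval, then $m_j\to\infty$ uniformly there. This gives (M4). Q.E.D.

The same passage to the limit, without the martingales, applies to the time shifts of a solution on $(-\infty,\infty)$. Thus any sequence of shifts has a subsequence that converges to a solution.

Away from equilibrium, the chain in (M3) is in general not reversible, and the $a_r$ are not products over the links. We use the following identity instead of a formula for $a_r$. Its idea is due to Zachary [8]. For probabilities on $E$, let $D(\pi,\pi')$ denote relative entropy.

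**Theorem 4.** *Let $\pi$ be an invariant probability for the chain that jumps to $m-A_r$ at rate $\nu_rI\{m\ge A_r\}$ and to $m+A_r$ at rate $b_r$, where all $\nu_r,b_r>0$. Then $a_r=\pi\{m\ge A_r\}>0$. With $u_r=\nu_ra_r$ and $\pi^r(m)=\pi(m+A_r)/a_r$,*

$$\sum_r(b_r-u_r)\log a_r=\sum_r\big[b_rD(\pi,\pi^r)+u_rD(\pi^r,\pi)\big]. \tag{4.1}$$

*If the two sides are zero, there is a $p\ge0$ such that $a_r=e^{-p\cdot A_r}$ for all $r$, and $\pi\{m_j<\infty\}>0$ whenever $p_j>0$.*

**Proof.** The set where $\pi>0$ is closed under the jumps. Hence $a_r>0$, and $\pi^r$ is a probability that is positive on the same set. For bounded $\psi$, invariance gives

$$\sum_r\sum_m\big[b_r\pi(m)-u_r\pi^r(m)\big]\big[\psi(m+A_r)-\psi(m)\big]=0. \tag{4.2}$$

Take $\psi=\max(\log\pi,-n)$, and view (4.2) as a sum of flow times increment over all jumps $m\to m'$. The positive and negative parts of each increment increase with $n$. The positive parts have a bounded sum, because $\pi(m)\log^+(\pi(m')/\pi(m))\le\pi(m')$. By monotone convergence, (4.2) holds for $\psi=\log\pi$, with absolutely convergent sums. For this $\psi$, the increment in (4.2) is $\log a_r+\log(\pi^r(m)/\pi(m))$. This gives (4.1).

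If the sides vanish, then $\pi(m+A_r)=a_r\pi(m)$ for all $m$ and $r$. Fix $m$ with $\pi(m)>0$, and let $\mathcal J$ be the set of its finite coordinates. Let $z$ be an integer vector with $(Az)_j\ge0$ for $j\in\mathcal J$. Applying the relation to the positive and negative parts of $nz$ gives

$$\pi(m+nAz)=\pi(m)\prod_ra_r^{nz_r},\qquad n=1,2,\dots$$

The left side is at most one, so $-\sum_rz_r\log a_r\ge0$. Rational points are dense in the cone $\{z:(Az)_j\ge0,\ j\in\mathcal J\}$, so this inequality holds on the whole cone. By Farkas' lemma, $-\log a_r=\sum_{j\in\mathcal J}p_jA_{jr}$ with $p_j\ge0$. Q.E.D.

## V. STABILITY OF THE MEAN EQUATIONS

**Theorem 5.** *Let $0\le\kappa<\kappa_0$. For every solution of the mean equations on $(-\infty,\infty)$, $X$ and $y$ are constant, $X=X(y)$, and $u_r=X_r/h$ almost everywhere. If $\kappa>0$, then $(X,y)\in\mathcal E$.*

**Proof.** We use the Liapunov function

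$$f(x,y)=\rho+\sum_{r}\sum_{i\ge1}\Big[x_{ri}\log\frac{x_{ri}}{h_i\nu_r(y)}-x_{ri}\Big].$$

By the log-sum inequality,

$$f(x,y)\ge F(X,y)\ge\varphi(y)\ge F^*. \tag{5.1}$$

The first inequality is an equality when $x_{ri}=h_iX_r/h$.

*Part 1. Positivity.* A bounded solution of (M1) on the whole line has the form

$$x_{ri}(t)=\int_0^\infty u_r(t-v)\,q_i(v)\,dv.$$

Here $q_i(v)>0$ is the probability that a call of age $v>0$ is in phase $i$. The same holds for $\hat x$. Thus $X_r>0$ implies $d_r>0$, and $\hat X_r>0$ implies $\hat d_r>0$.

Let $\pi_t(m)>0$. By (M4), each link $j$ with $m_j<\infty$ is full, so some route through it has $d_r+\hat d_r>0$. Repeated departures therefore lead from $m$ to a state above any given $A_r$. By (M3), that state has positive probability. Hence $a_r>0$ for almost all $t$, and so $x_{ri}(t)>0$ for all $t$. It follows that $f$ is locally Lipschitz along the solution, and that Theorem 4 applies with $b_r=d_r+\hat d_r$.

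*Part 2. The motion of the calls.* We have $\partial f/\partial x_{ri}=\log(\zeta_{ri}/\zeta_{r0})+\log a_r$. By (M1),

$$\sum_{i\ge1}\frac{\partial f}{\partial x_{ri}}\dot x_{ri}=\sum_{i,l\ge0}Q_{il}\zeta_{ri}\log\frac{\zeta_{rl}}{\zeta_{ri}}+(u_r-d_r)\log a_r.$$

Use $\log v\le2(\sqrt v-1)$ and $\sum_{i,l}Q_{il}\zeta_{ri}=\sum_{i,l}Q_{il}\zeta_{rl}$. The first term on the right is then at most $-S_r$, where

$$S_r=\sum_{i,l\ge0}Q_{il}\big(\sqrt{\zeta_{ri}}-\sqrt{\zeta_{rl}}\big)^2.$$

For the second term, Theorem 4 gives

$$\sum_r(u_r-d_r)\log a_r\le\sum_r\hat d_r\log a_r\le0. \tag{5.2}$$

Overflow calls enter the derivative only here, and with the favorable sign.

We will twice use the triangle inequality in the form

$$\Big(\sqrt{\textstyle\sum v_i}-\sqrt{\textstyle\sum v'_i}\Big)^2\le\sum\big(\sqrt{v_i}-\sqrt{v_i'}\big)^2.$$

Together with (2.1), it gives

$$S_r\ge\gamma\big(\sqrt{X_r}-\sqrt{hu_r}\big)^2. \tag{5.3}$$

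*Part 3. The motion of the automata.* Fix $k$. Put $c_1=y_k$ and $c_2=1-y_k$. Define $\alpha_n,\beta_n\ge0$, for $n=1,2$, by

$$hu^{k,n}=c_n\alpha_n^2,\qquad X^{k,n}=c_n\beta_n^2.$$

Then $\partial f/\partial y_k=\beta_2^2-\beta_1^2$ and $h\,g_k(u,y)=c_1c_2(\alpha_1^2-\alpha_2^2)$. Their product can be positive, because the automaton responds to the calls being admitted, while $f$ depends on the calls in progress. However,

$$(\alpha_1^2-\alpha_2^2)(\beta_2^2-\beta_1^2)=(\alpha_1\beta_2-\alpha_2\beta_1)^2-(\alpha_1\beta_1-\alpha_2\beta_2)^2\le\big[\alpha_1(\beta_2-\alpha_2)-\alpha_2(\beta_1-\alpha_1)\big]^2.$$

By the Schwarz inequality, $c_1c_2$ times the right side is at most

$$(c_1\alpha_1^2+c_2\alpha_2^2)\big[c_1(\beta_1-\alpha_1)^2+c_2(\beta_2-\alpha_2)^2\big].$$

The first factor is $h(u^{k,1}+u^{k,2})\le h\Lambda$. By the triangle inequality above, the second is at most the sum of $(\sqrt{X_r}-\sqrt{hu_r})^2$ over the routes through $k$. Since $\dot y_k$ is either $\kappa g_k$ or zero,

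$$\frac{\partial f}{\partial y_k}\dot y_k\le\kappa\Lambda\sum_{r\ni k}\big(\sqrt{X_r}-\sqrt{hu_r}\big)^2. \tag{5.4}$$

A route passes through at most $H$ automata. By Part 2, (5.4) and (2.2),

$$\dot f\le-\Big(1-\frac\kappa{\kappa_0}\Big)\sum_rS_r\le0. \tag{5.5}$$

*Part 4. Solutions on which $f$ is constant.* On such a solution, all $S_r=0$ almost everywhere. Hence $\zeta_{ri}=u_r$ for all $i$. It follows that $x$ is constant and that $u_r=d_r=X_r/h$.

The left side of (4.1) is now $\sum_r\hat d_r\log a_r\le0$, so both sides vanish. Theorem 4 supplies $p=p(t)$ with $X_r=\lambda_r(y)e^{-p\cdot A_r}$. Also, $\hat d_r=0$ whenever $a_r<1$.

If $p_j>0$, then link $j$ is full by (M4). Every route through it has $a_r<1$, so by Part 1 it carries no overflow load. Thus (3.1) holds. Therefore $X=X(y(t))$ and $f=\varphi(y(t))$.

If $\kappa=0$, then $y$ is constant. If $\kappa>0$, then

$$g_k=u^{k,1}-y_k(u^{k,1}+u^{k,2})$$

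has constant coefficients. So (M2) draws $y_k$ to a single rest point at an exponential rate, and a bounded solution on the whole line must stay at that point. Thus $y$ is constant and $\bar g(u,y)=0$. By (3.2), $y$ is critical for $\varphi$. Theorem 1(b) gives $f=F^*$.

*Part 5. Conclusion.* Along any solution on the whole line, $f$ is bounded and nonincreasing. It has a limit $f_-$ as $t\to-\infty$. Shift the solution by times tending to $-\infty$ and pass to a limit. We get a solution on which $f\equiv f_-$.

By Part 4, $f_-=F^*$ if $\kappa>0$. If $\kappa=0$, then $f_-=\varphi(y)$, where $y$ is the constant value on the original solution. In either case, (5.1) gives $f\ge f_-$ on the original solution. So $f$ is constant there, and Part 4 applies to it. Q.E.D.

## VI. THE LIMIT THEOREM

**Theorem 6.** *Assume the model of Section II. Let $N\to\infty$, with*

$$\limsup N\varepsilon_N<\kappa_0,\qquad R_N\to\infty,\qquad N\varepsilon_Nt_N\to\infty.$$

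*For arbitrary initial states and overflow rules, the distance from $(X(t_N),y(t_N))$ to $\mathcal E$ tends to zero in probability. The fraction of the calls of source $s$ in $[t_N,t_N+1]$ that succeed tends to $X^*_{(s)}/\rho_s$ in probability. Moreover, with $o(1)$ terms that tend to zero in probability:*

*(a) In the plain scheme,*

$$\sum_s|X_{(s)}(t_N)-\xi_s|\le\rho\sqrt{2\eta H}+o(1).$$

*(b) In the gated scheme with $\tau=\sqrt{2\eta H}$,*

$$\mathrm{Rev}(X(t_N))\ge L-\rho\sqrt{2\eta H}-o(1).$$

**Remark.** Only primary calls are counted, so overflow calls add to the carried load and to the revenue. Since the sequences are arbitrary, the statement is uniform. Given a network, a $\kappa<\kappa_0$ and an accuracy, there are $N_0$, $R$ and $T$ that suffice whenever $N\ge N_0$, $R_N\ge R$, $N\varepsilon\le\kappa$ and $t\ge T/(N\varepsilon)$. For $\varepsilon=\kappa/N$, the learning time does not grow with $N$.

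**Proof.** By taking subsequences, we can suppose that $\kappa_N=N\varepsilon_N\to\kappa<\kappa_0$. Note that $t_N\to\infty$.

*Part 1.* Let $\kappa>0$. The first two assertions follow from Theorems 3 and 5 and Theorem 1(c).

*Part 2.* Let $\kappa=0$, and put $u_r(y)=X_r(y)/h$. Theorems 3 and 5 show that, for any times $v_N\to\infty$,

$$X(v_N)-X(y(v_N))\to0,\qquad \int_{v_N}^{v_N+1}\nu_r(y(t))I\{m(t)\ge A_r\}\,dt-u_r(y(v_N))\to0 \tag{6.1}$$

in probability. The second expression is bounded and the $v_N$ are arbitrary. So it tends to zero in the mean, uniformly over starting times beyond $t_N/2$.

Define $\tilde y^N(t)=y(t_N+t/\kappa_N)$. This process has jumps of size $O(\varepsilon_N)$ at rate $O(1/\varepsilon_N)$. Hence it is tight, and its martingale part vanishes in the limit. Split its compensator into unit intervals of the original time and use (6.1). Every weak limit then solves

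$$\dot y_k=\bar g_k(u(y),y),\qquad-\infty<t<\infty. \tag{6.2}$$

By (3.2), along such a solution,

$$\dot\varphi=-\sum_k\frac{h\,\bar g_k^{\,2}}{y_k(1-y_k)}\le0.$$

Shift toward $-\infty$ as in Part 5 of the last proof. The limit is a solution of (6.2) on which $\varphi$ is constant, and so it rests at a critical point. Therefore $\varphi(y(0))$ is at most the value of $\varphi$ at some critical point. By Theorem 1(b), that value is $F^*$. Together with (6.1) and the continuity of $X(\cdot)$, this proves the first two assertions.

*Part 3.* By (3.1), the points of $\mathcal E$ satisfy the conditions of Theorem 2 with $\delta=0$. This gives (a) and (b). Q.E.D.

## VII. A FIXED NETWORK

In Theorem 6, how large $N$ must be may depend on the topology. When $\varepsilon\to0$ in a fixed network, there is an explicit bound that does not. Let $K$ be the total number of routes, and put

$$\sigma=\frac{2K}{\rho}\Big[1+\log\Big(1+\frac\rho K\Big)\Big].$$

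This is small when the mean offered load per route is large, however many links and sources there are.

**Theorem 7.** *Let $N=1$, let the $C_j$ be integers, and let $A_r\le C$ for all $r$. Assume that there is no overflow and that $\sigma\le1$. Let $\varepsilon\to0$ and $\varepsilon t_\varepsilon\to\infty$. Then every limit point of the mean vector $\mathbb EX(t_\varepsilon)$ satisfies (3.7) in the plain scheme, and (3.8) in the gated scheme, with*

$$\Delta=\eta H+3H\eta^{-H}\sqrt\sigma.$$

**Proof.** *Part 1. The averaged equation.* Hold $y$ fixed. By the insensitivity of loss networks [17], the stationary law of the numbers $n_r$ of calls is

$$Z(\lambda)^{-1}\prod_r\frac{\lambda_r^{n_r}}{n_r!}\quad\text{on }\{An\le C\},$$

where $Z(\lambda)$ is the normalizing sum and $\lambda=\lambda(y)$. Its mean is

$$\bar X_r(y)=\lambda_r\frac{\partial\log Z}{\partial\lambda_r}=\lambda_rP\{m\ge A_r\}.$$

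So the rate of successes on $r$ is $\bar X_r/h$. The function $\varphi_1(y)=\rho-\log Z(\lambda(y))$ satisfies (3.2) with $\bar X(y)$ in place of $X(y)$.

For fixed $y$, the calls that hold circuits form a finite irreducible chain. Its convergence to equilibrium is uniform in $y\in B$ (cf. [1, Theorem 2]). Over any time interval of fixed length, the actual process can be coupled to agree with this chain, with probability tending to one as $\varepsilon\to0$.

Thus Part 2 of the last proof applies, with long intervals in place of unit ones. Every weak limit $y$ of $y(t_\varepsilon)$ has $\varphi_1(y)$ at most the largest critical value of $\varphi_1$. The coupling also gives $\mathbb EX_r(t_\varepsilon)-\mathbb E\bar X_r(y(t_\varepsilon))\to0$ when $A_r\ne0$.

*Part 2. Bounds for $Z$.* For any $p\ge0$ and any positive vector $\lambda'$, inserting the factor $e^{p\cdot(C-An)}\geq1$ in the sum gives

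$$\log Z(\lambda')\le p\cdot C+\sum_r\lambda'_re^{-p\cdot A_r}. \tag{7.1}$$

For a lower bound, keep only the term $n_r=\lfloor X_r(y)\rfloor$. Rounding down lowers $X_r\log(\lambda_r/X_r)+X_r$ by at most $1+\log(1+\lambda_r)$. Also, $n!\le e\sqrt n\,(n/e)^n$ for $n\ge1$. The total loss is at most $\sum_r[2+2\log(1+\lambda_r)]$, which is at most $\sigma\rho$ by concavity. Hence

$$\varphi_1(y)\le\varphi(y)+\sigma\rho. \tag{7.2}$$

For any vector $v$, Jensen's inequality gives

$$\log Z(\lambda e^v)\ge\log Z(\lambda)+\bar X\cdot v, \tag{7.3}$$

where the product is taken coordinatewise. Take $v_r=\log(\bar X_r/\lambda_r)$, and use (7.1) with $p=0$. This yields

$$F(\bar X(y),y)\le\varphi_1(y). \tag{7.4}$$

*Part 3. Critical values.* Let $y$ be critical for $\varphi_1$, and let $y'\in B$. Put $b_r=\nabla\log\lambda_r(y)\cdot(y'-y)$. Then $|b_r|\le H/\eta$, and criticality says that $\bar X\cdot b\le0$.

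Put $t=\eta\sqrt\sigma/H$, so that $|tb_r|\le\sqrt\sigma\le1$. Apply (7.2), then (7.3) with $v=-tb$, and then (7.1) with the vector $p$ of (3.1). We obtain

$$\rho-\varphi(y)-\sigma\rho\le\log Z(\lambda e^{-tb})\le\rho-\varphi(y)+\sum_rX_r(y)(e^{-tb_r}-1).$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, it follows that

$$\nabla\varphi(y)\cdot(y-y')=X(y)\cdot b\le2\sigma\rho/t=2H\eta^{-1}\rho\sqrt\sigma.$$

By (3.3) and (7.2), $\varphi_1(y)\le F^*+3H\eta^{-H}\rho\sqrt\sigma$.

By Part 1, the same bound holds at every weak limit $y$ of $y(t_\varepsilon)$. By (7.4), Theorem 2 applies to $\bar X(y)$. The inequalities (3.7) and (3.8) are preserved under taking expectations. Q.E.D.

## VIII. AN EXAMPLE WITH A LARGER ADJUSTMENT RATE

**Theorem 8.** *There are a network with one link, two classes and no overflow, and a finite $\kappa$, for which the conclusion of Theorem 6 fails with $\varepsilon_N=\kappa/N$. From suitable initial states, $y(\cdot)$ converges on bounded time intervals to a nonconstant periodic function.*

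**Proof.** Let $M$ be large, $C=M+3$ and $\eta=1/4$. The first source has $\Lambda_1=4$, and its holding time consists of three successive phases of rate one. Its automaton asks for one circuit with probability $y$. Otherwise it declines the call, with factor $\theta=1/2$. The second source always asks for one circuit. It has $\Lambda_2=2M^2$ and exponential holding times of rate $M$.

At every point of $\mathcal E$, $y=1/2$. Indeed, if $e^{-p}>1/2$, then (3.6) gives $y=3/4$, and the load (3.1) exceeds $C$. If $e^{-p}<1/2$, then $y=1/4$ and the link is not full, although $p>0$. So $e^{-p}=1/2$, and $6y+M=C$.

Let $x_1,x_2,x_3$ be the phase contents of the first source on the link, and let $z$ be the content of the second. Near the point $x_i=1$, $z=M$, $y=1/2$, the offered rate exceeds the departure rate. By (M4), a solution that starts with a full link keeps it full while it stays in this neighborhood. Both routes on the link have the same acceptance probability $a$. The mean equations become

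$$\dot x_1=4ya-x_1,\quad \dot x_2=x_1-x_2,\quad \dot x_3=x_2-x_3,\quad \dot y=4\kappa y(1-y)(a-\tfrac12), \tag{8.1}$$

where

$$z=C-x_1-x_2-x_3,\qquad a=\frac{x_3+Mz}{4y+2M^2}.$$

Linearize at the point above, and let the perturbation of $a$ be $e^{\omega t}$. The perturbations of $x_1+x_2+x_3$ and of $z$ are $e^{\omega t}$ times

$$2\Big(1+\frac\kappa\omega\Big)\frac{\omega^2+3\omega+3}{(1+\omega)^3}\qquad\text{and}\qquad\frac{2M^2}{\omega+M}.$$

These must sum to zero. With $\kappa=bM$, the characteristic equation is

$$(\omega^2+3\omega+3)\Big(b+\frac\omega M\Big)\Big(1+\frac\omega M\Big)+\omega(1+\omega)^3=0.$$

For $M=\infty$ and $b=8/3$, the left side is $(\omega^2+3)(\omega^2+3\omega+8/3)$. Two roots are $\pm i\sqrt3$, and the other two have real part $-3/2$. At $\omega=i\sqrt3$,

$$\frac{d\omega}{db}=\frac{3}{2(1/3-3\omega)},$$

which has positive real part. Fix a large $M$. By the implicit function theorem, a simple pair of eigenvalues crosses the imaginary axis transversally at some $b$ near $8/3$, while the other two stay in the left half plane.

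Under these conditions, the Hopf bifurcation theorem [18] gives, for some nearby $b$, a nonconstant periodic solution of (8.1) inside the neighborhood. On this solution $y$ is not constant. Otherwise $a\equiv1/2$, and $x$ would be a periodic solution of a stable linear system with constant input, hence constant.

Start the network at states that converge to a point of this orbit with $y\ne1/2$. By Theorem 3 and uniqueness for (8.1), the process follows the orbit on bounded intervals. Let $t_N$ be multiples of the period that tend to infinity slowly enough. Then $y(t_N)$ converges in probability to a number other than $1/2$. Q.E.D.

**Remark.** We do not claim that $\kappa_0$ is the best constant. We also do not know whether a bound on $N\varepsilon$ is needed when all holding times have the same exponential law.
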